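# Estimating the response error of a Von Neumann–Morgenstern decision-maker from random lottery comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random lottery comparisons it takes to learn how noisy a decision-maker is when her concave utility function is unknown. The utility function and the Gumbel scale $\sigma$ are estimated jointly by maximum likelihood from $K$ answers, and $\sigma\to0$. For standard gambles we find three regimes. The estimate $\hat\sigma$ equals zero until a random time of order $\sigma^{-9/7}$, which has an explicit Weibull limit law. For $\sigma^{-9/7}\ll K\ll\sigma^{-3/2}$, the ratio $\hat\sigma/\sigma$ converges to
$$\kappa=\sqrt{(\sqrt{151}-5)/42}\approx0.4166,$$
whatever the smooth, strictly concave utility function and the density of the queries. For $K\gg\sigma^{-3/2}$, it converges to one. No test that is valid for all admissible utility functions improves on the exponent $9/7$. When both lotteries have random prizes, the middle regime disappears on the polynomial scale.

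## 1 Introduction

Pairwise lottery comparisons are a standard source of information about the risk attitude of a decision-maker (DM). One line of research treats every answer as correct and works with the ambiguity set of Von Neumann–Morgenstern (VNM) utility functions that agree with all answers [4, 10]. Another allows response errors. Chen and Liu [9] estimate a non-parametric concave utility function together with the scale $\sigma$ of a Gumbel error, and show that this maximum likelihood estimation (MLE) problem is a convex program.

The two approaches are linked. As long as the ambiguity set is nonempty, the likelihood pushes the estimated scale to zero [9, Remark 5(iv)], as under separation in logistic regression [3]. Chen and Liu impose a lower bound on the scale. This leaves a question about their estimator: *how long can a flexible utility function absorb the DM's errors, and what does the estimated scale measure once it no longer can?*

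For parametric models much is known. Candès and Sur [7] locate the threshold for existence of the logistic MLE with Gaussian covariates. Sur and Candès [17] find a multiplicative bias that varies with the ratio of dimension to sample size. Chardon, Lerasle and Mourtada [8] show that, in Gaussian dimension $d$ with signal strength $1/\sigma$, existence and optimal accuracy both begin at a sample size of order $d/\sigma$. Li and Xu [13] give sufficient sample sizes for parametric utility elicitation with a fixed scale and bounded log-odds. Kieffer and Rohde [11] treat monotone binary regression in the opposite, weak-signal regime.

Concave functions have about $\sigma^{-1/2}$ degrees of freedom at resolution $\sigma$, so the parametric theory suggests a single threshold at $K\asymp\sigma^{-3/2}$. In this paper we show that this prediction has the right exponent for lotteries with several random prizes, but fails for standard gambles. There the first contradiction comes much earlier. Two almost identical queries receive opposite answers, and reconciling them requires a marginal utility that a third answer rules out.

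Our contributions are the following.

- **First contradiction.** For standard gambles, the ambiguity set becomes empty after order $\sigma^{-9/7}$ queries, with an explicit limit law (Theorem 1).
- **Universal bias.** Between $\sigma^{-9/7}$ and $\sigma^{-3/2}$ queries, the MLE reports the fraction $\kappa$ of the true scale (Theorem 2). Beyond that range it is consistent (Theorem 3).
- **Effect of the lotteries.** With random prizes on both sides, the errors stay hidden for $\sigma^{-3/2+o(1)}$ queries (Theorem 4).
- **Optimality.** For standard gambles, waiting for a contradiction is a minimax test for response error, up to a logarithmic factor in the sample size (Theorem 5).

Several ingredients have precedents. The bias is of Neyman–Scott type [14], like the factor two in the two-period fixed-effects logit model [1], although here the pairs form by chance. Close design points also drive variance estimation in non-parametric regression [16]. The scaling by $K^{1/3}$ comes from random convex hulls [15], and building a utility function as a minimum of affine functions goes back to Afriat [2]. The closest geometric result is that of Berman, Murzabulatov and Raskhodnikova [5]: distinguishing convex planar figures from those $\epsilon$-far from convex takes $\Theta(\epsilon^{-4/3})$ uniform samples. It concerns deterministic worst-case alternatives, and the exponent differs from ours.

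Section 2 sets up the model. Section 3 treats existence and bias, Section 4 consistency and richer lotteries, and Section 5 arbitrary tests. Section 6 discusses implications, and Section 7 concludes.

## 2 The VNM utility model with small response error

### 2.1 The model and the joint MLE

We rescale payoffs to $[0,1]$ and fix $L>1$. Let $\mathcal U_c$ be the set of nondecreasing, concave, $L$-Lipschitz functions with $u(0)=0$ and $u(1)=1$. It is convex and compact in the uniform norm, and its members satisfy $y\le u(y)\le Ly$.

For a pair of lotteries $(W_k,Y_k)$, put $D_k(u)=\mathbb E[u(W_k)]-\mathbb E[u(Y_k)]$. The DM answers
$$Z_k=\operatorname{sign}\big(D_k(u^*)+\sigma\xi_k\big),$$
where $Z_k=1$ means that $W_k$ is chosen. The $\xi_k$ are independent differences of two standard Gumbel variables, so their distribution function is $\Lambda(t)=1/(1+e^{-t})$.

**Assumption 1.** The function $u^*\in\mathcal U_c$ is $C^2$ on $[0,1]$, with $u^{*\prime\prime}\le-c_0<0$, $u^{*\prime}(1)>0$ and $u^{*\prime}(0)<L$.

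This assumption is in force except in Section 5. The exponential utility function used in [9] satisfies it.

Let $\phi(t)=\log(1+e^{-t})$. The negative profile log-likelihood at the candidate scale $\sigma/g$ is
$$\mathcal L(g)=\min_{u\in\mathcal U_c}\sum_{k=1}^K\phi\big(gZ_kD_k(u)/\sigma\big),\qquad g\ge0.$$
The data are *rationalizable* if some $u\in\mathcal U_c$ satisfies $Z_kD_k(u)\ge0$ for every $k$.

**Lemma 1.** *The function $\mathcal L$ is convex, and adding an observation does not decrease it. If the data are rationalizable, $\mathcal L$ is nonincreasing in $g$. Otherwise $\mathcal L\ge\log2$, and $\mathcal L(g)\to\infty$ as $g\to\infty$.*

*Proof.* The objective is convex in $gu$, and the set of pairs $(g,gu)$ is convex, as in [9, Theorem 1]. All terms are nonnegative. For rationalizable data $\mathcal L\le K\log2$, and a bounded convex function on $[0,\infty)$ is nonincreasing. Otherwise compactness gives $\max_u\min_kZ_kD_k(u)<0$, which implies the last claims. ∎

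Accordingly, we set $\hat\sigma=0$ for rationalizable data. Otherwise we set $\hat\sigma=\sigma/\hat g$, where $\hat g$ is any minimizer of $\mathcal L$. Computing $\hat\sigma$ does not require knowing $\sigma$. Under the constraint $\sigma\ge1/\bar c$ of [9], the value $\max\{\hat\sigma,1/\bar c\}$ is optimal.

Let $T$ be the first $K$ at which the data are not rationalizable. Thus $\hat\sigma=0$ exactly when $K<T$.

### 2.2 Random questionnaires

Queries are i.i.d. and independent of the errors.

**Definition 1 (Standard gambles, SG).** $W_k$ is a sure amount $X_k$, and $Y_k$ pays $1$ with probability $Q_k$ and $0$ otherwise. The pair $(X_k,Q_k)$ has a continuous positive density $f$ on $[0,1]^2$.

**Definition 2 (Multi-prize queries, MP).** Fix $m\ge1$ and $0<p_0<1/m$. Each of the two lotteries has $m$ prizes, uniform on $[p_0,1]$, with a probability vector uniform on $\{\pi:\pi_i\ge p_0,\ \sum_i\pi_i\le1\}$. The remaining mass is placed on $0$. All these draws are independent.

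Design MP with $m=2$ is modeled on [9, Table 1]. In both designs $D_k(u^*)$ has a bounded density. In MP this holds conditionally on the prizes, because $u^*\ge p_0$ at every prize.

All limits are taken as $\sigma\to0$, and "whp" means with probability tending to one. Positive constants $c,C$ may depend on any fixed parameter, but not on $\sigma$ or $K$.

## 3 Existence and bias of the MLE under standard gambles

We show that $\mathcal L$ is asymptotically a sum over close pairs of opposite answers. Lemma 3 bounds the mean of $\mathcal L$ from above. Lemma 4 gives a pathwise lower bound with almost the same mean.

### 3.1 Rescaling and limiting quantities

Put
$$n=K^{1/3},\qquad\eta=\sigma n^2,\qquad\lambda=n\eta^3=K^{7/3}\sigma^3,\qquad B=\log^2(1/\eta).$$
Throughout this section, $g>0$ is fixed and
$$\eta\to0,\qquad\liminf\lambda>0.\tag{1}$$
Hence $n$ dominates every power of $B$, and $e^{-cB}$ is smaller than every power of $\eta$. In Lemmas 3 and 4 the number of queries is Poisson with mean $K$. Expected sums over points are computed by the Mecke formula [12].

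Represent a query by $(x,r)=(nX,\ n^2(Q-u^*(X)))$, and call it positive or negative according to its answer. The positive and negative points form independent Poisson processes with intensities $\tilde f\Lambda(-r/\eta)$ and $\tilde f\Lambda(r/\eta)$. Here $\tilde f(x,r)=f(x/n,u^*(x/n)+r/n^2)$, with $f=0$ outside the square.

Represent a function $u$ by $v(x)=n^2(u-u^*)(x/n)$. The *margin* of a point is $Z(v(x)-r)/\eta$, and its *cost* is $\phi(g\cdot\text{margin})$. Around a base point $x$, an affine function with slope $u^{*\prime}(x/n)+s/n$ takes the form
$$v(x+y)=h+sy+\psi(y),\tag{2}$$
where
$$\psi(y)=n^2\big[u^*(x/n)+(y/n)u^{*\prime}(x/n)-u^*((x+y)/n)\big].$$
We call (2) the *line* $(h,s)$. We have $c_0y^2/2\le\psi(y)\le Cy^2$. If $x/n\to z$, then $\psi(y)\to|u^{*\prime\prime}(z)|y^2/2$ locally uniformly.

Let $f_0(z)=f(z,u^*(z))$. The cap $\{(y,r):|u^{*\prime\prime}(z)|y^2/2-sy<r<0\}$ has area $2s^3/(3u^{*\prime\prime}(z)^2)$. The largest $s$ for which it misses a Poisson process of rate $f_0(z)$ is therefore a variable $S_z$ with
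$$\mathbb P(S_z>s)=\exp\Big(-\frac{2f_0(z)s^3}{3u^{*\prime\prime}(z)^2}\Big).$$
Define
$$A=2\int_0^1f_0(z)^2\,\mathbb E[1/S_z]\,dz=2\big(\tfrac23\big)^{1/3}\Gamma\big(\tfrac23\big)\int_0^1\frac{f_0(z)^{7/3}}{|u^{*\prime\prime}(z)|^{2/3}}\,dz.\tag{3}$$
Two points whose margins sum to $t$ cost at least $\Psi_g(t)=2\phi(gt/2)$, by convexity. Finally, put
$$\mu(t)=\iint_{\rho+\rho'<t}\Lambda(\rho)\Lambda(\rho')\,d\rho\,d\rho',\qquad\Phi(g)=\int_{\mathbb R}\Psi_g(t)\mu(t)\,dt.$$

**Lemma 2.** *We have $\int_{-\infty}^0\mu=2\zeta(3)$, where $\zeta$ is the Riemann zeta function, and*
$$\Phi(g)=\frac{\pi^4}{90}\Big(3g+\frac{10}g+\frac{14}{g^3}\Big).$$
*The unique minimizer of $\Phi$ is $1/\kappa$, where $\kappa^2=(\sqrt{151}-5)/42$.*

*Proof.* The identity $(1-e^{-t})\Lambda(\rho)\Lambda(t-\rho)=\Lambda(\rho)-\Lambda(\rho-t)$ gives $\mu'(t)=t/(1-e^{-t})$. Hence
$$\int_{-\infty}^0\mu=\int_0^\infty\frac{s^2}{e^s-1}\,ds=2\zeta(3).$$

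For independent logistic variables $\xi_0,\xi_1,\xi_2$, we have $\mu(t)=\frac12\mathbb E(t-\xi_1-\xi_2)_+^2$ and $\Psi_g(t)=g\,\mathbb E(2\xi_0/g-t)_+$. Integrating in $t$ and using symmetry,
$$\Phi(g)=\frac g{24}\mathbb E\Big(\frac{2\xi_0}g-\xi_1-\xi_2\Big)_+^4=\frac g{48}\mathbb E\Big(\frac{2\xi_0}g-\xi_1-\xi_2\Big)^4.$$
The moments $\mathbb E\xi^2=\pi^2/3$ and $\mathbb E\xi^4=7\pi^4/15$ give the stated formula. It is strictly convex, and $\Phi'(1/\kappa)=0$ reads $42\kappa^4+10\kappa^2=3$. ∎

### 3.2 An upper bound on the profile likelihood

**Lemma 3.** *Under (1), $\mathbb E\mathcal L(g)\le\lambda\,(A\Phi(g)+o(1))$.*

*Proof.* We assign one line to each negative point and take the minimum of these lines. We repeatedly use
$$I(a):=\int\Lambda(-\rho)\,\phi(g(a-\rho))\,d\rho\le Ce^{-ca},\qquad a\ge0,\tag{4}$$
which follows by splitting the integral at $a/2$.

**Step 1: decoupling.** Call an affine function $\ell$ admissible if its slope lies in $[0,L]$, $\ell(0)\ge0$ and $\ell(1)\ge1$. Let $u_0(y)=\min\{Ly,1\}$. For any choice of admissible lines $\ell_j$, the function $u=\min\{u_0,\min_j\ell_j\}$ belongs to $\mathcal U_c$.

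Under $u$, a negative point costs no more than under its own line. A positive point costs no more than the sum of its costs under $u_0$ and all the lines. Since $u_0-u^*\ge c\min\{y,1-y\}$, the expected cost of the positive points under $u_0$ is at most
$$CK\sigma\int_0^1I\big((u_0-u^*)(y)/\sigma\big)\,dy=O(K\sigma^2)=o(1).$$
For a negative point $(x,\eta\rho)$, let $J(x,\rho)$ be the total cost of that point and of all positive points under its line. The line will depend only on $(x,\rho)$ and the positive points. Then
$$\mathbb E\mathcal L(g)\le o(1)+\eta\iint\tilde f(x,\eta\rho)\Lambda(\rho)\,\mathbb EJ(x,\rho)\,d\rho\,dx.\tag{5}$$

**Step 2: remote points and endpoints.** Suppose that $|\rho|>B$, or that $x$ is within $B^2$ of $\{0,n\}$. Use the line $(\eta\rho_+/2,0)$. It is a raised tangent to $u^*$, so it is admissible. We have
$$\mathbb EJ\le\phi\big(g(\rho-\rho_+/2)\big)+C\eta\int I\big(\rho_+/2+\psi(y)/\eta\big)\,dy,$$
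and (4) gives $\Lambda(\rho)\mathbb EJ\le Ce^{-c|\rho|}$. These points contribute $O(n\eta e^{-cB}+B^2\eta)=o(\lambda)$ to (5).

**Step 3: the remaining points.** Use coordinates $(y,r)$ centered at $x$, and consider lines with $|h|\le2B\eta$ and $|s|\le B$. For small $\eta$, they satisfy $v\ge-CB^2$ everywhere and $v(x+y)\ge|y|$ for $|y|\ge B^2$. They are admissible by this last bound and because $B/n\to0$. Define
$$G(s)=\{(y,r):sy+\psi(y)-3B\eta<r\le B\eta\}.$$
Its area is at most $C(s^2+B\eta)^{3/2}$.

A positive point outside $G(s)$ has margin at least

- $(|y|-r)/\eta$, if $|y|>B^2$;
- $-(CB^2+r)/\eta$, if $|y|\le B^2$ and $r>B\eta$;
- $\max\{B,-(CB^2+r)/\eta\}$, if $|y|\le B^2$ and $r\le B\eta$.

These bounds do not depend on $(h,s)$. Integrating the corresponding costs against $C\Lambda(-r/\eta)$ gives $O(B^4e^{-cB})$. So the expected cost outside $G(s)$ is $O(\eta^4)$, even for a line that depends on the data.

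Let $G_0=G(\sqrt\eta)\cup G(-\sqrt\eta)$, which contains $G(0)$. Let $N$ be the number of positive points in $G_0$. Then $\mathbb EN\le C(B\eta)^{3/2}$.

If $N\ne1$, use the line $(-2B\eta,0)$. The negative point costs at most $e^{-gB}$, and each point of $G(0)$ costs at most $CB$. Since $\mathbb E[N\,\mathbb I_{(N\ge2)}]\le(\mathbb EN)^2$, this case contributes $O(B^4\eta^3)$ to $\mathbb EJ$.

If $N=1$, write the point of $G_0$ as $(\pm\eta\tau,-\eta\rho')$ with $\tau>0$. Let $S^\pm$ be the largest $s\in[\sqrt\eta,B]$ such that $G(\pm s)\setminus G_0$ contains no positive point. These sets increase with $s$, and $S^\pm$ is independent of the points in $G_0$. Put $t=\rho+\rho'+S^\pm\tau$, and choose
$$s=\pm S^\pm,\qquad h=\eta\max\{\rho-t/2,\,-2B\}.$$
We have $|h|\le2B\eta$ because $\rho\le B$ and $\rho'\ge-B$. The negative point has margin at least $\min\{t/2,B\}$, and the positive point has margin at least $t/2$. No other positive point lies in $G(s)$. The two points cost at most $\Psi_g(t)+e^{-gB}$.

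Integrating over the position of the positive point and rescaling $\tau$ by $S^\pm$, we obtain
$$\mathbb EJ\le\eta^2\big(f_0(x/n)+o(1)\big)\sum_\pm\mathbb E[1/S^\pm]\int_{\mathbb R}\int_0^\infty\Lambda(\rho')\Psi_g(\rho+\rho'+\tau)\,d\tau\,d\rho'+O(B^4\eta^3).$$
The last term contributes $O(\lambda B^5\eta)=o(\lambda)$ to (5).

**Step 4: passage to the limit.** Let $x=nz$ with $z\in(0,1)$ fixed. The mean number of positive points in $G(\pm s)\setminus G_0$ tends to $2f_0(z)s^3/(3u^{*\prime\prime}(z)^2)$. Hence $S^\pm$ converges in law to $S_z$.

For $\sqrt\eta\le s\le1$, uniformly in $x$,
$$\mathbb P(S^\pm<s)\le C(s^2+B\eta)^{3/2}\le Cs^2,$$
and the probability is zero for smaller $s$. Thus $1/S^\pm$ is uniformly integrable. Dominated convergence in $z$, together with (3) and (5), completes the proof. ∎

### 3.3 A matching lower bound

**Lemma 4.** *Assume (1). For each fixed $M\ge1$ there are a point process $\Xi_M$ on $[-2M,2M+M^2]$ and a finite measure $\nu_M$ with the following properties.*

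1. *$\mathcal L(g)\ge\sum_{t\in\Xi_M}(\Psi_g(t)-o(1))$, where the $o(1)$ is deterministic.*
2. *$\Xi_M$ is a sum of independent processes, each with at most one point, whose probabilities of being nonempty tend to zero uniformly. Its mean measure divided by $\lambda$ converges weakly to $\nu_M$.*
3. *$\nu_M$ has a density bounded by $A\mu$, which converges pointwise to $A\mu$ as $M\to\infty$.*

*Proof.* **Step 1: pairs.** For a base point $x$, let
$$S_M^\pm(x)=\min\Big\{\frac{\psi(y)-r}{|y|}:(x+y,r)\text{ is positive},\ r\le0,\ \mp y\ge1/M\Big\}.$$
If this minimum is at most $M$, it is attained at a point with $|y|\le2M/c_0$ and $r\ge-2M^2/c_0$. We call that point the *witness*.

Cut $[0,n]$ into blocks of length $B$, discarding the remainder. A *pair* consists of a negative point $(x,\eta\rho)$ and a positive point $(x\pm\eta\tau,-\eta\rho')$ such that
$$|\rho|,|\rho'|\le M,\qquad0<\tau\le M,\qquad S:=S_M^\pm(x)\le M,$$
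and $x$ is at distance at least $1+2M/c_0$ from the ends of its block. The *value* of the pair is $t=\rho+\rho'+S\tau$. Let $\Xi_M$ collect the values from blocks that contain exactly one pair. A pair is determined by the points of its block, so the blocks contribute independently.

**Step 2: the cost of a pair.** By symmetry, consider the sign $+$. Any $u\in\mathcal U_c$ lies below a supporting line $(h,s)$ at $x$. Let $m_0,m_1,m_2$ be the margins of the negative point, its partner and the witness. If the witness has offset $y$, then (2) gives
$$m_0+m_1\le\rho+\rho'+s\tau+O(\eta),\qquad m_0+m_2\le\rho+(S-s)|y|/\eta.$$
If $s\le S+\sqrt\eta$, the first sum is at most $t+o(1)$. Otherwise the second is at most $M-1/(M\sqrt\eta)$, which is less than $t$ for small $\eta$. Since $\Psi_g$ is decreasing and Lipschitz, the block costs at least $\Psi_g(t)-o(1)$. This proves property 1.

**Step 3: counting.** The expected number of pairs in a block is $O(B\eta^3)$. Its second factorial moment is $O(B^2\eta^6+B\eta^5)$, where the two terms count disjoint pairs and pairs sharing a point. Discarding blocks with several pairs therefore loses $o(\lambda)$ pairs on average. So does the restriction near the ends of blocks.

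At $x=nz$, the variable $S_M^\pm(x)$ converges in law to the analogous minimum $S_{z,M}$ for a Poisson process of rate $f_0(z)$ and the limiting parabola. The law of $S_{z,M}$ is continuous. The Mecke formula now gives property 2, where $\nu_M$ has density
$$2\int_0^1f_0(z)^2\,\mathbb E\bigg[\frac{\mathbb I_{(S_{z,M}\le M)}}{S_{z,M}}\iint_{[-M,M]^2}\Lambda(\rho)\Lambda(\rho')\,\mathbb I_{(0<t-\rho-\rho'\le MS_{z,M})}\,d\rho\,d\rho'\bigg]dz.$$
Removing the restriction $|y|\ge1/M$ turns $S_{z,M}$ into $S_z$. Thus $S_{z,M}\ge S_z$, and almost surely equality holds for all large $M$. Dominated convergence gives property 3. ∎

### 3.4 The first contradiction and the bias of the MLE

**Proposition 1.** *Assume (1), with exactly $K$ queries from design SG.*

*(a) If $\lambda\to\lambda_0<\infty$, the finite-dimensional laws of $(\mathcal L(g))_{g>0}$ converge to those of $\mathcal L_\infty(g)=\sum_{t\in\Xi}\Psi_g(t)$, where $\Xi$ is a Poisson process with intensity $\lambda_0A\mu$.*

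*(b) If $\lambda\to\infty$, then $\mathcal L(g)/\lambda\to A\Phi(g)$ in probability for each $g>0$.*

*Proof.* First take a Poisson number of queries. By Lemma 4, the negative part of $\mathcal L(g)-\sum_{\Xi_M}\Psi_g$ has mean $o(\lambda)$. Lemma 3 then gives
$$\limsup\frac1\lambda\,\mathbb E\Big|\mathcal L(g)-\sum_{t\in\Xi_M}\Psi_g(t)\Big|\le A\Phi(g)-\int\Psi_g\,d\nu_M,$$
and the right side tends to zero as $M\to\infty$.

In case (a), property 2 implies that the Laplace functional of $\Xi_M$ converges to that of a Poisson process with mean measure $\lambda_0\nu_M$. By property 3, this process is a thinning of $\Xi$, and its sum converges to $\mathcal L_\infty(g)$ in $L^1$ as $M\to\infty$. In case (b), the variance of $\sum_{\Xi_M}\Psi_g$ is $O(\lambda)$, so Chebyshev's inequality applies. Letting $M\to\infty$ proves both claims.

For exactly $K$ queries, use nested Poisson samples with means $K\pm K^{2/3}$. By Lemma 1, their profile functions enclose $\mathcal L$ whp. After division by $\lambda$, the two are ordered and have the same limit law, so their difference tends to zero in probability. ∎

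**Theorem 1.** *Under design SG, for every $x>0$,*
$$\mathbb P\big(T>x\sigma^{-9/7}\big)\longrightarrow\exp\big(-2\zeta(3)A\,x^{7/3}\big),$$
*with $A$ given by (3). In particular, $\hat\sigma=0$ whp if $K\sigma^{9/7}\to0$.*

*Proof.* Take $K=\lfloor x\sigma^{-9/7}\rfloor$, so that (1) holds with $\lambda_0=x^{7/3}$. For $g>1$, Lemma 1 gives
$$\mathbb P(\mathcal L(g)<\log2)\le\mathbb P(T>K)\le\mathbb P(\mathcal L(g)\le\mathcal L(1)).$$
By Proposition 1(a), every limit point of $\mathbb P(T>K)$ satisfies the same bounds with $\mathcal L_\infty$ in place of $\mathcal L$.

Now let $g\to\infty$. Since $\mathcal L_\infty(1)<\infty$ almost surely, $\mathcal L_\infty(g)$ tends to zero if all points of $\Xi$ are positive. It tends to infinity if some point is negative. Both bounds therefore converge to $\exp(-\lambda_0A\int_{-\infty}^0\mu)$, and Lemma 2 evaluates the integral. ∎

**Theorem 2.** *Under design SG, if $K\sigma^{9/7}\to\infty$ and $K\sigma^{3/2}\to0$, then*
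$$\frac{\hat\sigma}\sigma\longrightarrow\kappa=\sqrt{\frac{\sqrt{151}-5}{42}}\qquad\text{in probability.}$$

*Proof.* The hypotheses say that $\lambda\to\infty$ and $\eta\to0$. For any small $\epsilon>0$, Proposition 1(b) and Lemma 2 show that both values $\mathcal L(1/\kappa\pm\epsilon)$ exceed $\mathcal L(1/\kappa)$ whp. By Lemma 1, the data are then not rationalizable, and $|\hat g-1/\kappa|<\epsilon$. ∎

## 4 Consistency and the structure of the lotteries

### 4.1 Statistical consistency of the estimated scale

Both designs produce more unknown utility values than queries, so the full-rank condition in [9] fails. We use Bronshtein's theorem [6] instead: uniformly bounded, uniformly Lipschitz concave functions on $[0,1]$ admit a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-1/2})$ elements. The likelihood-ratio argument follows the method of Wong and Shen [18].

**Theorem 3.** *Under either design, if $K\sigma^{3/2}\to\infty$, then $\hat\sigma/\sigma\to1$ in probability.*

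*Proof.* Fix a positive $g\ne1$. For one query and $u\in\mathcal U_c$, put $s=D(u^*)/\sigma$, $t=gD(u)/\sigma$ and
$$H=\sum_{z=\pm1}\big(\sqrt{\Lambda(zs)}-\sqrt{\Lambda(zt)}\big)^2.$$

**Step 1: $\mathbb EH\ge c\sigma$ uniformly in $u$.** Suppose that $t=as+b$ with $|a-1|\ge|g-1|/2$. Then $|t-s|\ge|g-1|/4$ on at least half of the interval $s\in[-1,1]$, and $H\ge c$ there. It therefore suffices to obtain such a relation conditionally, on an event of fixed positive probability, with the conditional density of $s$ at least $c\sigma$ on $[-1,1]$.

In SG, condition on $X\in[1/3,2/3]$ and vary $Q$. Then $a=g$.

In MP, let $\bar p=(p_0+1/m)/2$. Condition on everything except the first probability $\pi_1$ of $W$. Require all prizes to exceed $1-\epsilon$ and all other prize probabilities to be within $\epsilon$ of $\bar p$. Then $\pi_1$ is uniform on an interval containing a fixed neighborhood of $\bar p$, and $D(u^*)=\pi_1-\bar p+O(\epsilon)$. Both $D(u)$ and $D(u^*)$ are affine in $\pi_1$ with slopes in $[1-\epsilon,1]$. A small fixed $\epsilon$ gives the claim.

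**Step 2: a likelihood-ratio bound.** For $0<\epsilon\le1$, concavity of $\log\Lambda$ gives $\sqrt{\Lambda(t+\epsilon)}\le\sqrt{\Lambda(t)}\,(1+\epsilon\Lambda(-t))$. Choose the sign $z$ with $zs\le0$, and put $p=\Lambda(zs)$ and $q=\Lambda(zt)$. Then $q\le2p+2H$. Conditionally on the query,
$$\mathbb E_Z\sqrt{\frac{\Lambda(Zt+\epsilon)}{\Lambda(Zs)}}\le1-\frac H2+\epsilon(\sqrt{pq}+q)\le1-\frac H2+\epsilon(4p+3H).$$
The bounded density of $D(u^*)$ gives $\mathbb Ep\le C\sigma$. By Step 1, the unconditional expectation is at most $1-c\sigma$ for a small fixed $\epsilon$.

**Step 3: the union bound.** Take an $\epsilon\sigma/(2g)$-net in $\mathcal U_c$. If $\mathcal L(g)\le\mathcal L(1)$, some member of the net satisfies $\prod_k\Lambda(Z_kt_k+\epsilon)\ge\prod_k\Lambda(Z_ks_k)$. Markov's inequality yields
$$\mathbb P(\mathcal L(g)\le\mathcal L(1))\le\exp(C\sigma^{-1/2}-cK\sigma)\to0.$$
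Apply this with $g$ on either side of $1$, and use Lemma 1. ∎

### 4.2 Multi-prize queries

A multi-prize query offers at least two payoffs at which the utility function can be adjusted. This prevents the early contradictions of Theorem 1.

**Theorem 4.** *Under design MP, if $K\le\sigma^{-3/2+\delta}$ for a fixed $\delta\in(0,1)$, then $\hat\sigma=0$ whp. Consequently, $\log T/\log(1/\sigma)\to3/2$ in probability.*

*Proof.* Put $w=\sigma^{1/2-\delta/6}$ and $\theta=\sigma\log^2(1/\sigma)$. Then $Kw^3\le\sigma^{\delta/2}$ and $\theta=o(w^2)$. Whp $\sigma|\xi_k|\le\theta$ for all $k$, and so $Z_kD_k(u^*)\ge-\theta$.

Call a query *close* if $|D_k(u^*)|\le w^2$. Given the prizes, queries are close independently, each with probability at most $Cw^2$.

**Step 1: ordering the close queries.** Join two close queries if they have prizes within distance $w$. For fixed $j$, counting spanning trees shows that the expected number of connected sets of size $j$ is $O((Kw^3)^j/w)$. Fix an integer $j_0>1/\delta$. Then whp every component has fewer than $j_0$ queries.

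Call a nonempty set of $j$ close queries *stuck* if each of its prizes is within $w$ of $1$ or of another of its prizes. The proximity graph on these prizes and the point $1$ then contains a forest with at least $mj\ge j$ edges. The expected number of stuck sets of size $j$ is thus $O((Kw^3)^j)$. Whp there is no stuck set with $j<j_0$.

By removing queries one at a time, we can now order each component as $k_1,k_2,\dots$ with the following property. Query $k_i$ has a prize $x_i$ at distance more than $w$ from $1$ and from all other prizes of $k_1,\dots,k_i$.

**Step 2: correcting the utility function.** Fix a $C^2$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=1=\max|\chi|$. In the above order, add $a_i\chi((\cdot-x_i)/w)$ to $u^*$, choosing $|a_i|$ minimal so that answer $k_i$ is rationalized. This leaves the values at $0$ and $1$ unchanged. It also leaves unchanged the earlier queries of the component and the close queries of other components.

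We have $|a_i|\le(\theta+2\sum_{l<i}|a_l|)/p_0$, so $|a_i|\le C\theta$. At most $2j_0$ of the added functions are nonzero at any point. The total perturbation is therefore $O(\theta)$ in the uniform norm and $O(\theta/w^2)=o(1)$ in $C^2$. By Assumption 1, the resulting function lies in $\mathcal U_c$.

Queries that are not close satisfy $Z_kD_k(u^*)>w^2$, so they remain rationalized. This proves the first claim. The second follows from it and Theorem 3. ∎

## 5 Detecting response error by an arbitrary test

A test might detect response error before any contradiction appears. We show that, for standard gambles, it cannot gain more than a logarithmic factor in the worst case. The main tool bounds the effect of blurring one straight cut through a polygon.

**Lemma 5.** *Let $P$ be a convex polygon with $k$ sides, contained in a fixed square. Put $e(y)=(1-y,y)$ and $F_y(r)=\operatorname{area}\{a\in P:\langle e(y),a\rangle\le r\}$. For $0<\eta\le1/2$,*
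$$\int_0^1\int_{\mathbb R}\Big(\sqrt{\mathbb EF_y(r+\eta\xi)}-\sqrt{F_y(r)}\Big)^2dr\,dy\le Ck\,\eta^3\log^2(1/\eta).$$

*Proof.* The function $(\sqrt a-\sqrt b)^2$ is jointly convex, and $\xi$ is symmetric. It suffices to prove the bound $Ckh^3\log^2(e+1/h)$ for a shift uniform on $\{-h,h\}$, and then average over $h=\eta|\xi|$.

Write $F=F_y$ and $\Delta(r)=F(r+h)+F(r-h)-2F(r)$. The integrand is at most $\Delta(r)^2/(2F(r+h))$, with $0/0=0$.

Translate $r$ so that $F'$ is supported on $[0,d]$, where $d\le C$. It is proportional to a chord length of $P$, so it is concave there. Hence $F'(r)\le2F(r)/r$ for $r>0$. We also have $|\Delta(r)|\le F(r+h)-F(r-h)$, and $\Delta$ vanishes outside $[-h,d+h]$. Therefore
$$\int\frac{|\Delta(r)|}{F(r+h)}\,dr\le2h+\int_0^d\min\{1,4h/s\}\,ds\le Ch\log(e+1/h).$$

Let $\tau_1,\dots,\tau_k$ be the unit directions of the sides. An endpoint of the chord moves along side $l$ at speed $1/|\langle e(y),\tau_l\rangle|$. This bounds $F''$, and for almost every $y$ we get
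$$\sup_r|\Delta(r)|\le C\sum_l\min\Big\{1,\frac{h^2}{|\langle e(y),\tau_l\rangle|}\Big\}.$$
The set of $y\in[0,1]$ with $|\langle e(y),\tau_l\rangle|<\alpha$ has measure at most $C\alpha$. The integral of the last bound over $y$ is thus at most $Ckh^2\log(e+1/h)$. Multiplying the two estimates proves the lemma. ∎

**Theorem 5.** *Under design SG, consider testing scale $0$ against scale $\sigma$, with an unknown utility function in $\mathcal U_c$.*

*(a) The test that rejects when $\hat\sigma>0$ never rejects at scale $0$. If $K\sigma^{9/7}\to\infty$, its power tends to one uniformly over $\mathcal U_c$.*

*(b) If $K\le\sigma^{-9/7}/\log(1/\sigma)$, the two worst-case error probabilities of any test sum to at least $1-o(1)$.*

*Proof.* In both parts $\eta=\sigma n^2$, and a *cell* is an interval $[i,i+1]$ in the rescaled coordinate $x$.

(a) Error-free data are rationalizable. For the power, take $n=\lfloor\min\{K/2,\sigma^{-4/3}\}^{1/3}\rfloor$. Then $\eta\to0$ and $n\eta^3\to\infty$, and whp the sample contains a Poisson sample with mean $n^3$.

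On $[1/(4L),1/(2L)]$, the true utility function lies between $1/(4L)$ and $1/2$. Its slope decreases by at most $L$ in total. So in at least $cn$ of the corresponding cells, the slope decreases by at most $16L^2/n$.

Put $\epsilon=1/(16L^2+5)$. Independently, each such cell contains the following three points with probability at least $c\eta^3$:

- a positive point at $x_1$ in its first third, with $r\in[\eta,2\eta]$;
- a negative point at $x_2\in(x_1,x_1+\epsilon\eta)$, with $r\in[-\eta,0]$;
- a positive point at $x_3$ in its last third, with $r\in[-1,0]$.

A rationalizing $v$ would have average slope at most $-1/\epsilon$ on $[x_1,x_2]$ and at least $-4$ on $[x_2,x_3]$. Concavity of $u$ allows an increase of at most $16L^2$, so this is impossible. The data are therefore rationalizable with probability at most $e^{-cn\eta^3}+o(1)$.

(b) We construct a prior on $\mathcal U_c$ under which the two laws of the data are at total variation distance $o(1)$.

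**Step 1: the prior.** Take $n=\lceil(2\sigma^{-9/7}/\log(1/\sigma))^{1/3}\rceil$. It suffices to treat a Poisson sample with mean $n^3$, which whp has at least $K$ queries.

Fix $u^\circ$ satisfying Assumption 1, and put $b=c_0/4$. Let $u$ be piecewise linear with
$$u(i/n)=u^\circ(i/n)+a_i/n^2,$$
where $a_0=a_n=0$ and the other $a_i$ are independent and uniform on $[-b,b]$. The second differences are nonpositive, so $u\in\mathcal U_c$ for large $n$. Measure $r$ from the linear interpolant of $u^\circ$. The answer at $(i+y,r)$, for $0\le y\le1$, is the sign of
$$(1-y)a_i+ya_{i+1}+\eta\xi-r.$$

The expected number of answers changed by noise in the two end cells, or outside the strip $|r|\le b+1$, is $O(\eta+ne^{-1/\eta})=o(1)$. We may remove the noise from these points. Points outside the strip then carry no information and can be discarded.

**Step 2: reduction to blocks.** Switch on the noise in the cells $1\le i\le n-2$ in three stages, one for each residue of $i$ modulo $3$. At a given stage, reveal every $a_l$ that is not at an endpoint of a cell being switched. Revealing variables can only increase Hellinger distance.

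Each switched cell forms a block with its two neighbors. Given the revealed values, the blocks are independent. The data in a block involve one unknown vector $(a_i,a_{i+1})$, uniform on $[-b,b]^2$. The data outside the blocks are independent of them and keep the same law.

**Step 3: one block.** Condition on the numbers of points in its three cells. Their sum $N$ is Poisson with bounded mean. Switch on the noise one point at a time, revealing at each switch the positions and noise variables of the other points.

Their answers identify one of at most $2^N$ convex polygons that partition $[-b,b]^2$. Each polygon has at most $N+4$ sides. The position of the switched point has a bounded density. Apply Lemma 5 to each polygon $P$ for the answer $-1$, and to $-P$ for the answer $1$. The squared Hellinger distance of one switch is then at most $C2^N(N+4)\eta^3\log^2(1/\eta)$.

The triangle inequality over at most $N$ switches adds a factor $N^2$. Averaging over $N$ leaves $C\eta^3\log^2(1/\eta)$ per block. Squared Hellinger distance is subadditive over independent blocks, so each stage has squared distance at most
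$$Cn\eta^3\log^2(1/\eta)=O\big(\log^{-1/3}(1/\sigma)\big).$$
The total variation distance over the three stages therefore tends to zero. ∎

## 6 Interpretation and implications

Since $\kappa$ is universal, the bias can be removed without estimating the curvature of $u^*$. The time $T$ indicates a sample size at which the correction applies.

**Corollary 1.** *Under design SG and Assumption 1, observe $T$, and compute $\hat\sigma$ from $\lceil T\log T\rceil$ fresh queries. Then $\hat\sigma/(\kappa\sigma)\to1$ in probability, and the total number of queries is $O_{\mathbb P}(\sigma^{-9/7}\log(1/\sigma))$.*

*Proof.* By Theorem 1, $\sigma^{9/7}T$ is tight in $(0,\infty)$. Condition on $T$ and apply Theorem 2, which holds along every sequence of sample sizes in its range. ∎

**A nonempty ambiguity set is weak evidence of error-free answers.** An answer contradicts $u^*$ with probability of order $\sigma$. Under SG, the DM has therefore made order $\sigma^{-2/7}$ mistakes by the time the ambiguity set becomes empty.

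**Concavity causes the early detection.** With monotonicity alone, a contradiction requires $Z_i=1$, $Z_j=-1$, $X_i\le X_j$ and $Q_i>Q_j$. Since $u^{*\prime}$ is bounded below, a given pair has this property with probability $O(\sigma^3)$. So whp there is no such contradiction when $K\ll\sigma^{-3/2}$.

**Preference-at-Risk inherits the bias.** The Preference-at-Risk of [9, Section 4.1] at level $\delta$ equals expected utility minus $\sigma\log\log(1/\delta)$. In the range of Theorem 2, substituting $\hat\sigma$ retains only about 42% of this adjustment.

**Repetition helps.** If every query is asked twice, a reversal appears after order $1/\sigma$ queries. Theorem 5 thus measures the cost of drawing all queries independently.

## 7 Conclusion

For standard gambles, existence and consistency of the joint MLE begin at different polynomial sample sizes, $\sigma^{-9/7}$ and $\sigma^{-3/2}$. Between them, the likelihood is governed by accidental pairs of nearly identical queries, and it understates the response error by the factor $\kappa$. For multi-prize queries, the two exponents coincide.

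We have not determined the limit of $\hat\sigma/\sigma$ when $K\sigma^{3/2}$ tends to a positive constant. Theorem 4 leaves a subpolynomial gap, and Theorem 5 a logarithmic one. All results are asymptotic, and we report no simulations. The two exponents differ by only $3/14$, so a clearly visible middle regime may require a very small $\sigma$.
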